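# Volume growth and stability in measure of approximate solution sets of convex vector optimization problems with many criteria

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the volume $V(\varepsilon)$ of the set of weakly $\varepsilon$-efficient solutions of a convex vector optimization problem on a convex body in $\mathbb R^n$. Suppose that the criteria are polynomials of bounded degree, or have Hessians that are uniformly comparable from point to point, possibly plus a common nonsmooth convex term. We prove that $V(\varepsilon)/\varepsilon^N$ is nonincreasing for some $N=O(n)$. The exponent does not depend on the number of criteria, the ordering cone, or the constraint set. For a fixed number of arbitrary continuous convex criteria in the Pareto order, we obtain this estimate with a polylogarithmic loss in the exponent, and the optimal exponent $n$ with a polylogarithmic prefactor. An example in $\mathbb R^3$ shows that no single exponent works for arbitrarily many nonsmooth criteria. As an application, under an interior point condition, the uniform distribution on the approximate solution set is Hölder continuous in total variation with respect to the parameters.

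**Key words:** Approximate solutions, vector optimization, Hölder continuity, volume comparison, total variation

## 1. Introduction

Hölder continuity of exact solution maps is usually proved under strong convexity or strong monotonicity. Approximate solutions need much less. Anh, Khanh, and Tam [2] showed this for scalar equilibrium problems, and Anh, Nguyen, and Tam [3] for vector equilibrium and vector optimization problems. Their basic estimate for the $\varepsilon$-solution sets is
$$H(\Pi(\varepsilon_1),\Pi(\varepsilon_2))\le \operatorname{diam}K\,(1-\varepsilon_1/\varepsilon_2),\qquad 0<\varepsilon_1<\varepsilon_2, \tag{1.1}$$
where $K$ is the constraint set and $H$ is the Hausdorff distance.

By (1.1), an approximate solution can be repaired by a short move after a perturbation. The estimate does not say whether most approximate solutions *remain* approximate solutions. These sets are often thin, and two thin sets can be close in the Hausdorff distance while sharing almost none of their volume. The distinction matters when the whole approximate solution set is computed or sampled, as in [14]. We therefore look for an inequality
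$$V(\varepsilon_1)\ge(\varepsilon_1/\varepsilon_2)^N\,V(\varepsilon_2),\qquad V(\varepsilon):=\operatorname{vol}\Pi(\varepsilon). \tag{1.2}$$

For one convex criterion, the homothety behind (1.1) gives (1.2) with $N=n$. For several criteria, $\Pi(\varepsilon)$ is a union of convex sets, one for each scalarization, and each contracts toward its own center. A Hausdorff estimate passes to unions, which is how the vector case is treated in [3]. A volume estimate does not. It holds for unions of equal balls, by a theorem of Kneser [11], but Besicovitch-type constructions show that it fails for unions of rectangles; see [6].

We prove (1.2) for convex vector optimization problems with any number of criteria.

- Theorem 3.1 gives $N=700(1+\kappa)n$ when the scalarized criteria are $\kappa$-regular (Definition 2.2) up to a common convex term. The ordered space and its cone are arbitrary. Convex polynomials and well-conditioned smooth convex functions are regular.
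- The same theorem allows $k$ further arbitrary continuous convex components, at the cost of a factor of order $\log^k(1/\varepsilon_1)$ in $N$. This covers every continuous convex problem in the Pareto order.
- For $m$ continuous convex criteria in the Pareto order, Theorem 3.5 gives the scalar exponent $n$, with a prefactor of order $\log^m(1/\varepsilon_1)$.
- Example 3.6 shows that, if neither regularity nor the number of criteria is controlled, no uniform exponent exists, even for $n=3$.

We know of no published estimates of this kind for vector problems. Our results concern vector optimization and not general equilibrium problems. We do not know whether the logarithms are necessary when $k$ or $m$ is fixed.

The main proof contracts each approximate solution toward a whole convex body of centers and then counts solution–center pairs in two ways. Slowly varying convex bodies play a similar role in the analysis of random walks [9]. Rounding to logarithmic grids is familiar in multiobjective approximation [7, 12]. The nets in Theorem 3.5 are modeled on economic cap coverings [1, 4].

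Section 2 sets up the problem and the regularity condition. Section 3 contains the volume estimates and the example. Section 4 applies them to particular classes of problems and to parametric stability.

## 2. Preliminaries

We write $|S|$ for the Lebesgue measure of $S\subset\mathbb R^n$. Let $K\subset\mathbb R^n$ be a convex body, that is, a compact convex set with nonempty interior. Let $Y$ be a real normed space, $C\ne Y$ a closed convex cone in $Y$, and $e\in\operatorname{int}C$. The set of weights
$$B=\{\xi\in Y^*:\ \xi\ge0\text{ on }C,\ \xi(e)=1\}$$
is nonempty, convex, bounded, and weak\* compact. Moreover, $v\in\operatorname{int}C$ if and only if $\xi(v)>0$ for all $\xi\in B$. By the *Pareto order* we mean $Y=\mathbb R^m$, $C=\mathbb R^m_+$, and $e=(1,\dots,1)$. In that case $B$ is the unit simplex.

Let $g:K\to Y$ be continuous and $C$-convex, so that $\xi\circ g$ is convex for every $\xi\in B$. We consider the following problem.

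(VOP): Find $\bar x\in K$ such that $g(y)-g(\bar x)\notin-\operatorname{int}C$ for all $y\in K$.

As in [3], its $\varepsilon$-solution set is
$$\Pi(\varepsilon)=\{x\in K:\ g(y)-g(x)+\varepsilon e\notin-\operatorname{int}C\ \ \forall y\in K\}.$$
Put $V(\varepsilon)=|\Pi(\varepsilon)|$ and
$$u_\xi(x)=\xi(g(x))-\min_{y\in K}\xi(g(y)),\qquad G(x)=\min_{\xi\in B}u_\xi(x).$$
The functions $u_\xi$ are nonnegative and convex. Since $B$ is bounded and $g(K)$ is compact, they are equicontinuous, and $(\xi,x)\mapsto u_\xi(x)$ is continuous when $B$ carries the weak\* topology. Thus $G$ is continuous and its minimum is attained. We call $\xi$ an *optimal weight* for $x$ if $u_\xi(x)=G(x)$.

The first assertion below is the scalarization formula of [3, Lemma 2.6]. The second is the property that separates our sets from arbitrary unions of convex sets.

**Lemma 2.1** *We have $\Pi(\varepsilon)=\{x\in K:G(x)\le\varepsilon\}$. For each $x\in K$ there is $x^\circ\in K$ such that*
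$$u_\eta(x^\circ)\le u_\eta(x)-G(x)\qquad\text{for all }\eta\in B. \tag{2.1}$$

**Proof** The function $\xi(g(x)-g(y))$ is continuous, affine in $\xi$, and concave in $y$, and both $B$ and $K$ are compact and convex. The minimax theorem [15] gives
$$G(x)=\max_{y\in K}\min_{\xi\in B}\xi(g(x)-g(y)).$$
Hence $G(x)>\varepsilon$ exactly when $g(x)-g(y)-\varepsilon e\in\operatorname{int}C$ for some $y\in K$. Any maximizer $y=x^\circ$ satisfies (2.1). □

For a function $f$ on $K$, points $x,y\in K$, and $t\in[0,1]$, denote the Jensen gap by
$$J_f(t)=(1-t)f(x)+tf(y)-f((1-t)x+ty).$$

**Definition 2.2** Let $\kappa\ge0$. A convex function $f:K\to\mathbb R$ is *$\kappa$-regular* if
$$J_f(t)\le\kappa\,t\,J_f(1/2)\qquad\text{for all }x,y\in K,\ t\in[0,1].$$

The $\kappa$-regular functions form a convex cone containing the affine functions. The condition does not restrict the size of $f$ or require strict convexity.

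**Lemma 2.3** *Let $f$ be convex on $K$.*

(a) *If $f$ is a polynomial of degree at most $D$, then $f$ is $2D^2$-regular.*

(b) *If $f$ is $C^2$ and $\nabla^2f(x)\preceq\chi\nabla^2f(x')$ for all $x,x'\in K$, then $f$ is $4\chi$-regular.*

**Proof** (a) The polynomial $J_f$ is concave on $[0,1]$ and vanishes at the endpoints, so $0\le J_f\le2J_f(1/2)$. Markov's inequality [5] states that $\max_{[0,1]}|q'|\le2D^2\max_{[0,1]}|q|$ for polynomials of degree at most $D$. Apply it to $q=J_f-J_f(1/2)$ and integrate from $0$ to $t$.

(b) Let $a$ be the minimum of the second derivative of $t\mapsto f((1-t)x+ty)$ on $[0,1]$. Then $J_f(1/2)\ge a/8$ and $J_f(t)\le\chi at(1-t)/2$. □

The next lemma groups the weights by order of magnitude.

**Lemma 2.4** *Let $c_1,\dots,c_k\in C\cap(e-C)$ and $0<\theta\le1$. Then $B$ is covered by at most $(\log_2(4/\theta))^k$ compact sets of the form*
$$B_w=\{\xi\in B:\ \xi(c_i)\le w_i\le\max\{2\xi(c_i),\theta\},\ i=1,\dots,k\},\qquad w\in(0,1]^k.$$
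*For $k=0$, the cover consists of $B$ alone.*

**Proof** Put $\ell=\lceil\log_2(1/\theta)\rceil$. For $\xi\in B$ we have $0\le\xi(c_i)\le1$. Let $w_i$ be the smallest element of $\{1,2^{-1},\dots,2^{-\ell}\}$ that is at least $\xi(c_i)$. Then $\xi\in B_w$, and there are $(\ell+1)^k$ possible vectors $w$. □

## 3. Volume growth of approximate solution sets

**Theorem 3.1** *For* (VOP), *assume that*
$$g=p+h_0e+\sum_{i=1}^kh_ic_i,\qquad k\ge0,$$
*where the following conditions hold.*

(i) *$p:K\to Y$ is continuous, and $\xi\circ p$ is convex and $\kappa$-regular for every $\xi\in B$.*

(ii) *$h_0,\dots,h_k:K\to\mathbb R$ are continuous and convex, and $c_1,\dots,c_k\in C\cap(e-C)$.*

(iii) *$\max h_i-\min h_i\le M$ for $1\le i\le k$.*

*Put $A=(1+k+\kappa)n$. Then, for $0<\varepsilon_1\le\varepsilon_2$,*
$$V(\varepsilon_1)\ge\Big(\frac{\varepsilon_1}{\varepsilon_2}\Big)^NV(\varepsilon_2),\qquad N=700A\Big[\log_2\big(1000A\max\{1,M/\varepsilon_1\}\big)\Big]^k.$$
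*In particular, if $k=0$, then $V(\varepsilon)/\varepsilon^{700(1+\kappa)n}$ is nonincreasing on $(0,\infty)$.*

Linear dependence on $n$ cannot be improved. For $g(x)=\|x\|e$ on the unit ball, $V(\varepsilon)=\varepsilon^n|K|$ when $\varepsilon\le1$.

We first prove two lemmas at the tolerance $\varepsilon=1$. Fix a continuous function $\omega:B\to[1/2,\infty)$, and set
$$U_\eta=u_\eta+\omega(\eta),\qquad r=\frac1{19n}.$$
Define two families of compact convex sets:
$$Q(x)=\Big\{y\in K:\ U_\eta(y)\le\tfrac98U_\eta(x)-\tfrac34\ \ \forall\eta\in B\Big\},$$
$$Q^+(z)=\Big\{y\in K:\ U_\eta(y)\le\tfrac{9}{8(1-r)}U_\eta(z)-\tfrac34\ \ \forall\eta\in B\Big\}.$$
Both maps have closed graphs, so the integrands below are Borel measurable. The points of $Q(x)$ will serve as centers of contraction for $x$.

**Lemma 3.2** *If $G(x)\ge3/4$, then $|Q(x)|>0$. If, in addition, $z\in K$ satisfies $|U_\eta(z)-U_\eta(x)|\le rU_\eta(x)$ for all $\eta\in B$, then*
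$$Q(x)\subset Q^+(z),\qquad |Q^+(z)|\le2.72\,|Q(x)|.$$

**Proof** Write $a_\eta=\frac98U_\eta(x)-\frac34$. By (2.1),
$$U_\eta(x^\circ)\le a_\eta-\tfrac18U_\eta(x)\le a_\eta-\tfrac1{16}. \tag{3.1}$$
By equicontinuity, $Q(x)$ contains a neighborhood of $x^\circ$ relative to $K$, so $|Q(x)|>0$.

The inclusion follows from $U_\eta(x)\le U_\eta(z)/(1-r)$. If $y\in Q^+(z)$, then
$$U_\eta(y)\le\frac{9(1+r)}{8(1-r)}U_\eta(x)-\frac34=a_\eta+\frac{18r}{1-r}\cdot\frac{U_\eta(x)}8\le a_\eta+\frac{U_\eta(x)}{8n}.$$
Together with (3.1) and convexity, this gives $(ny+x^\circ)/(n+1)\in Q(x)$. Therefore $|Q^+(z)|\le(1+1/n)^n|Q(x)|$. □

Suppose that $G(x)\le1$ and that $\xi$ is an optimal weight for $x$ with $\omega(\xi)\le1$. Then $U_\xi(x)\le2$, and hence
$$u_\xi(y)\le u_\xi(x)-\tfrac12\qquad\text{for all }y\in Q(x). \tag{3.2}$$

**Lemma 3.3** *Let $0<\delta<\tau\le1/(57n)$, and let $X$ be a compact subset of $\{1-\delta\le G\le1\}$. Assume that each $x\in X$ has an optimal weight $\xi$ with $\omega(\xi)\le1$ and the following property: whenever $y\in Q(x)$, $0\le t\le2\tau$, and $z=(1-t)x+ty$ satisfies $u_\xi(z)\ge u_\xi(x)-\tau$, one has*
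$$|U_\eta(z)-U_\eta(x)|\le\tfrac r3\,U_\eta(x)\qquad\text{for all }\eta\in B. \tag{3.3}$$
*Then $|X|\le(3\delta/\tau)V(1)$.*

**Proof** Put
$$F(x,y)=\frac{\mathbf 1_{Q(x)}(y)}{|Q(x)|},\qquad F^+(z,y)=\frac{\mathbf 1_{Q^+(z)}(y)}{|Q^+(z)|},$$
with $F^+(z,\cdot)=0$ if $|Q^+(z)|=0$. We claim that, for every $y\in K$,
$$\int_XF(x,y)\,dx\le\frac{3\delta}\tau\int_{\Pi(1)}F^+(z,y)\,dz. \tag{3.4}$$
Integration in $y$ then proves the lemma, since $\int F(x,y)\,dy=1$ for $x\in X$ and $\int F^+(z,y)\,dy\le1$.

We prove (3.4) in polar coordinates centered at $y$. The set $X_y=\{x\in X:y\in Q(x)\}$ is compact, and $y\notin X_y$ by (3.2). Fix a ray from $y$ that meets $X_y$. Let $x$ be the point of $X_y$ on this ray farthest from $y$, and let $\xi$ be its weight from the hypothesis. Write
$$z_t=(1-t)x+ty,\qquad\varphi(t)=u_\xi(z_t).$$

**Step 1** We locate $X_y$ on the ray. By (3.2) and convexity, $\varphi(t)\le\varphi(0)-t/2$. Thus every $z_t$ belongs to $\Pi(1)$, and the first time $T$ at which $\varphi(T)=\varphi(0)-\tau$ satisfies $0<T\le2\tau$. Convexity also gives
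$$\varphi(t)\le\varphi(0)-\tau\min\{t/T,1\},\qquad0\le t\le1.$$
If $z_t\in X$, then $\varphi(t)\ge G(z_t)\ge1-\delta\ge\varphi(0)-\delta$. Hence every point of $X_y$ on the ray is of the form $z_t$ with $0\le t\le\delta T/\tau$.

**Step 2** We compare the integrands. Inequality (3.3) holds at all $z_t$ with $0\le t\le T$. Let $z$ be such a point, and let $x'\in X_y$ lie on the ray. By Step 1,
$$|U_\eta(z)-U_\eta(x')|\le\tfrac{2r}3U_\eta(x)\le rU_\eta(x').$$
Lemma 3.2, applied to $x'$ and $z$, gives $y\in Q^+(z)$ and $F(x',y)\le2.72\,F^+(z,y)$.

**Step 3** The radial measure on the ray is a constant multiple of $(1-t)^{n-1}dt$. On $[0,T]$ this density lies between $1-2n\tau\ge55/57$ and $1$. The contribution of the ray to the left side of (3.4) is therefore at most
$$2.72\cdot\frac{57}{55}\cdot\frac\delta\tau\le\frac{3\delta}\tau$$
times the integral of $F^+(\cdot,y)$ over $\{z_t:0\le t\le T\}\subset\Pi(1)$. Integration over the rays proves (3.4). □

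**Proof of Theorem 3.1** Put $\tau=1/(228A)$. We show that
$$V(\varepsilon)-V((1-\delta)\varepsilon)\le N\delta V(\varepsilon)\qquad\text{for }\varepsilon\ge\varepsilon_1,\ 0<\delta<\tau. \tag{3.5}$$
Dividing $g$ by $\varepsilon$ preserves $\kappa$. We may thus assume that $\varepsilon=1$ and that $h_1,\dots,h_k$ have oscillation at most $\bar M=\max\{1,M/\varepsilon_1\}$.

**Step 1** Apply Lemma 2.4 with $\theta=\tau/\bar M$, and fix one of the sets $B_w$. Let $X$ be the compact set of points with $1-\delta\le G\le1$ that have an optimal weight in $B_w$. Define
$$\omega(\eta)=\frac12+\sum_{i=1}^k\frac{\eta(c_i)}{2kw_i},$$
where the sum is empty if $k=0$. Then $\omega\le1$ on $B_w$.

**Step 2** We verify (3.3). Take $x\in X$ with optimal weight $\xi\in B_w$, and take $y,t,z$ as in Lemma 3.3. For each $\eta\in B$,
$$J_{u_\eta}=J_{\eta\circ p}+J_{h_0}+\sum_{i=1}^k\eta(c_i)J_{h_i},$$
and all the terms are nonnegative. By (3.2),
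$$J_{u_\xi}(t)\le u_\xi(x)-u_\xi(z)\le\tau.$$
It follows that $J_{h_0}(t)\le\tau$. We also have $J_{h_i}(t)\le2\tau/w_i$ for $i\ge1$. Indeed, if $w_i\le2\xi(c_i)$, this follows from $\xi(c_i)J_{h_i}(t)\le\tau$. Otherwise $w_i\le\theta$, and $J_{h_i}(t)\le\bar M\le\tau/w_i$. Consequently, for every $\eta\in B$,
$$J_{h_0}(t)+\sum_{i=1}^k\eta(c_i)J_{h_i}(t)\le(2+4k)\tau\,\omega(\eta)\le(2+4k)\tau\,U_\eta(x).$$

Since $y\in Q(x)$, we have $0\le U_\eta(y)\le\frac98U_\eta(x)$. Regularity and the nonnegativity of $u_\eta$ give
$$J_{\eta\circ p}(t)\le\kappa tJ_{u_\eta}(1/2)\le\kappa t\,\frac{u_\eta(x)+u_\eta(y)}2\le3\kappa\tau\,U_\eta(x).$$
Finally,
$$U_\eta(z)-U_\eta(x)=t\,(U_\eta(y)-U_\eta(x))-J_{u_\eta}(t),$$
and the first term on the right has absolute value at most $2\tau U_\eta(x)$. Adding these bounds yields
$$|U_\eta(z)-U_\eta(x)|\le4(1+k+\kappa)\tau\,U_\eta(x)=\tfrac r3U_\eta(x).$$

**Step 3** Lemma 3.3 gives $|X|\le684A\delta V(1)$. There are at most $(\log_2(912A\bar M))^k$ sets $B_w$, and the corresponding sets $X$ cover $\{1-\delta\le G\le1\}$. This proves (3.5).

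For large $j$, apply (3.5) $j$ times with $\delta_j=1-(\varepsilon_1/\varepsilon_2)^{1/j}$. We obtain $V(\varepsilon_1)\ge(1-N\delta_j)^jV(\varepsilon_2)$. Letting $j\to\infty$ completes the proof. □

**Remark 3.4** Suppose that $\xi(c_i)\ge\theta_0>0$ for all $\xi\in B$ and all $i$. We can then take $\theta=\theta_0$ in Step 1, and the alternative $w_i\le2\xi(c_i)$ always holds. The exponent becomes $700A(\log_2(4/\theta_0))^k$, independently of $M$ and of the tolerance. This applies to arbitrary continuous convex criteria ordered by a cone containing $\mathbb R^m_+\setminus\{0\}$ in its interior, as in the theory of proper efficiency.

In the Pareto order, Theorem 3.1 applies to any continuous convex $g=(g_1,\dots,g_m)$. Take $p=0$, $h_0=0$, $h_i=g_i$, and the coordinate vectors as $c_i$. When $\varepsilon_2/\varepsilon_1$ is not close to $1$, the following estimate is much stronger for small tolerances.

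**Theorem 3.5** *For* (VOP) *in the Pareto order, let $g_1,\dots,g_m$ be continuous convex functions of oscillation at most $M$. Then, for $0<\varepsilon_1\le\varepsilon_2$,*
$$V(\varepsilon_2)\le\Big[800\,mn^3\log_2\big(4\max\{1,M/\varepsilon_1\}\big)\Big]^m\Big(\frac{\varepsilon_2}{\varepsilon_1}\Big)^nV(\varepsilon_1).$$

**Proof** Put $R=\varepsilon_2/\varepsilon_1$ and $\bar M=\max\{1,M/\varepsilon_1\}$, and divide $g$ by $\varepsilon_1$. Set
$$s=\frac1{4n},\qquad\rho=\frac s{3m},\qquad t=\frac{1-2s}R.$$
Apply Lemma 2.4 to the coordinate vectors with $\theta=1/\bar M$. Fix one set $B_w$, and let $d=(2/w_1,\dots,2/w_m)$. For $\xi\in B_w$ we have $\xi\cdot d\le2m$, and
$$\Delta\in[0,\bar M]^m,\quad\xi\cdot\Delta\le1\quad\Longrightarrow\quad\Delta\le d\ \text{ coordinatewise}. \tag{3.6}$$
Let $X$ be the set of points of $\Pi(R)$ that have an optimal weight in $B_w$.

**Step 1** We choose finitely many centers. For each $x\in X$, fix $x^\circ$ as in Lemma 2.1 and put
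$$y_x=\Big(1-\frac sR\Big)x^\circ+\frac sRx,\qquad\beta_x(\eta)=\Big(1-\frac sR\Big)u_\eta(x^\circ)+\frac sRu_\eta(x)+\eta\cdot d.$$
If $\xi\in B_w$ is optimal for $x$, then $u_\xi(x^\circ)=0$, so $\beta_x(\xi)\le s+\xi\cdot d$. In particular, (3.6) applies to the vector Jensen gap of $g$ at $y_x$. Hence
$$\beta_x(\eta)-2\eta\cdot d\le u_\eta(y_x)\le\beta_x(\eta)-\eta\cdot d\qquad\text{for all }\eta\in B. \tag{3.7}$$

Call $x,x'\in X$ *neighbors* if $\beta_x\le(1+\rho)\beta_{x'}$ and $\beta_{x'}\le(1+\rho)\beta_x$ on $B$. We can write
$$\beta_x(\eta)=\eta\cdot b_x-\min_K\eta\cdot g,$$
where the vectors $b_x$ form a bounded subset of $\mathbb R^m$. Also, $\beta_x\ge2$. There is therefore a finite maximal set $\mathcal N\subset X$ in which no two distinct points are neighbors. For $a\in\mathcal N$, let $X_a$ be the closure of the set of neighbors of $a$. The sets $X_a$ cover $X$.

**Step 2** Let $T_a(x)=(1-t)y_a+tx$ and $\gamma_z(\eta)=u_\eta(z)+3\eta\cdot d$. We claim that every $z\in T_a(X_a)$ satisfies
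$$z\in\Pi(1),\qquad\frac{\gamma_z}{8n}\le\beta_a\le2n\gamma_z\quad\text{on }B. \tag{3.8}$$
These conditions are closed in $z$, so we may assume that $z=T_a(x)$ for a neighbor $x$ of $a$. Let $\xi\in B_w$ be optimal for $x$. By (3.7),
$$u_\xi(y_a)\le(1+\rho)(s+\xi\cdot d)-\xi\cdot d\le2s.$$
Thus $(1-t)u_\xi(y_a)+tu_\xi(x)\le1$. This shows that $z\in\Pi(1)$ and, by (3.6), that the vector Jensen gap of $g$ at $z$ is at most $d$. Using (3.7) again,
$$\gamma_z(\eta)\ge(1-t)u_\eta(y_a)+2\eta\cdot d\ge(1-t)\beta_a(\eta)\ge\frac{\beta_a(\eta)}{2n}.$$
In the other direction,
$$\gamma_z(\eta)\le u_\eta(y_a)+\frac{u_\eta(x)}R+3\eta\cdot d\le3\beta_a(\eta)+\frac{\beta_x(\eta)}s\le8n\beta_a(\eta).$$

**Step 3** We bound the overlap of the sets $T_a(X_a)$. Fix $z$, and equip $\mathbb R^m$ with the norm
$$\|v\|_z=\max_{\eta\in B}\frac{|\eta\cdot v|}{\gamma_z(\eta)}.$$
Suppose that $z\in T_a(X_a)\cap T_{a'}(X_{a'})$ with $a\ne a'$. Since $a$ and $a'$ are not neighbors, (3.8) gives
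$$\frac1{96mn^2}=\frac\rho{8n}<\|b_a-b_{a'}\|_z\le2n.$$
Comparing volumes of balls in this norm shows that $z$ lies in at most $(1+384mn^3)^m$ of the sets $T_a(X_a)$. Hence
$$|X|\le t^{-n}\sum_{a\in\mathcal N}|T_a(X_a)|\le2R^n(385mn^3)^mV(1),$$
where we used $(1-2s)^n\ge1/2$. Summing over the at most $(\log_2(4\bar M))^m$ sets $B_w$ proves the theorem. □

The next example shows that convexity alone gives no exponent depending only on $n$. Its planar part is a Perron tree [13], written in a binary form similar to that of Keich [10].

**Example 3.6** *For every integer $R\ge2$, there is a problem in $\mathbb R^3$ with $2^R$ convex piecewise affine criteria, in the Pareto order, for which* (1.2) *can hold for all $1/2\le\varepsilon_1\le\varepsilon_2\le1$ with $N\ge1$ only if*
$$N\ge\frac R{16+8\ln R}.$$

Let $\delta=2^{-R}$. For $j\in\{0,1\}^R$ and $s\in[0,1]$, put
$$v_j(s)=\sum_{i=1}^Rj_i2^{-i}\Big(1-\frac{Rs}i\Big),\qquad E=\bigcup_j\big\{(v,s):0\le s\le1,\ |v-v_j(s)|\le\delta/4\big\}.$$
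The numbers $v_j(0)$ are the distinct multiples of $\delta$ in $[0,1)$, and $-R\le v_j'\le0$.

Suppose that $l\le Rs\le l+1$, where $1\le l<R$. The terms of $v_j(s)$ with $i>l$ are nonnegative, and their sum is at most $\sum_{i>l}2^{-i}(i-l)/l\le2^{1-l}/l$. The section of $E$ at $s$ is thus covered by $2^l$ intervals of length $2^{1-l}/l+\delta/2$. For $s\le1/R$, the section has length at most $1/2$. It follows that
$$\operatorname{area}(E)\le\frac{3+2\ln R}R.$$

On $K=[-R-1,R+1]\times[0,1]^2$, with coordinates $(v,s,q)$, define
$$\phi_j=\Big(\frac4\delta|v-v_j(s)|+q-1\Big)_+,\qquad\psi_j=\Big(|v-v_j(0)|-\frac\delta2-(R+1)s\Big)_+,$$
$$g_j=1-s+L\phi_j+L'\psi_j,$$
where $L=R(2R+2)$ and $L'=\frac8\delta\big(1+4L(R+1)/\delta\big)$.

If $(v,s)\notin E$, replacing $q$ by $0$ lowers every criterion by $Lq$. Hence $G\ge Lq$ at such points, and
$$V(1)\le\operatorname{area}(E)+\frac{2R+2}L\le\frac{4+2\ln R}R. \tag{3.9}$$

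Now let $\sigma=\delta/(16(R+1))$ and $D_j=\{\phi_j=0,\ s\le\sigma\}$. On $D_j$ we have $\psi_j=0$, while $\psi_l\ge\delta/8$ for $l\ne j$. The sets $D_j$ are therefore disjoint, and each has volume $\sigma\delta/4$.

At $y_j=(v_j(1),1,0)$ all the functions $\psi_l$ vanish. Moreover, $g_j(y_j)=0=\min g_j$ and $g_l(y_j)\le4L(R+1)/\delta$. For $x\in D_j$ this gives
$$g_j(x)-g_j(y_j)=1-s,\qquad g_l(x)-g_l(y_j)\ge1\quad(l\ne j).$$
Thus $G=1-s$ on $D_j$, and $V(1)-V(1-\sigma)\ge\sigma/4$. On the other hand, (1.2) implies $V(1)-V(1-\sigma)\le N\sigma V(1)$. The assertion now follows from (3.9).

## 4. Applications

### 4.1. Polynomial and smooth criteria

**Corollary 4.1** *For* (VOP), *let $g=p+he$, where $p$ is continuous and $C$-convex on $K$, and $h$ is continuous and convex. Then $V(\varepsilon)/\varepsilon^N$ is nonincreasing on $(0,\infty)$ in each of the following cases.*

(a) *$p$ is a polynomial map of degree at most $D$, and $N=700(1+2D^2)n$.*

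(b) *The order is the Pareto order, each $p_i$ is $C^2$ with $\nabla^2p_i(x)\preceq\chi\nabla^2p_i(x')$ for all $x,x'\in K$, and $N=700(1+4\chi)n$.*

**Proof** By Lemma 2.3, every $\xi\circ p$ is $2D^2$-regular in case (a) and $4\chi$-regular in case (b). Apply Theorem 3.1 with $k=0$. □

Case (a) includes problems with a continuum of criteria and matrix-valued problems in the semidefinite order. Case (b) includes any number of $C^2$ strongly convex criteria with condition numbers at most $\chi$. Both allow a common nonsmooth regularizer.

### 4.2. Parametric vector optimization problems

Let $\Lambda$ and $W$ be subsets of normed spaces, and let $\Omega\subset\mathbb R^n$ be convex. For $\lambda\in\Lambda$, let $K(\lambda)\subset\Omega$ be a convex body. For $\mu\in W$, let $g(\cdot,\mu):\Omega\to Y$ be continuous and $C$-convex. Denote the corresponding approximate solution set by $\Pi(\varepsilon,\lambda,\mu)$. We use the total variation distance $d_{TV}(P_1,P_2)=\sup_S|P_1(S)-P_2(S)|$.

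The following result is the counterpart in measure of [3, Corollary 4.1].

**Corollary 4.2** *Let $\bar\varepsilon>0$, and assume the following conditions.*

(a) *$H(K(\lambda_1),K(\lambda_2))\le l\|\lambda_1-\lambda_2\|^\alpha$ on $\Lambda$, and all the sets $K(\lambda)$ contain a fixed ball with center $x_0$ and radius $r_0>0$.*

(b) *For all $\xi\in B$, $x,x'\in\Omega$, and $\mu,\mu_1,\mu_2\in W$,*
$$|\xi(g(x,\mu)-g(x',\mu))|\le M_0,\qquad|\xi(g(x,\mu_1)-g(x,\mu_2))|\le b\|\mu_1-\mu_2\|^\beta.$$

(c) *All the problems satisfy the assumptions of Theorem 3.1 with the same $\kappa$, $k$, and $M$.*

*Let $N$ be the exponent of Theorem 3.1 at the tolerance $\bar\varepsilon/2$. Then, for $\Pi_i=\Pi(\varepsilon_i,\lambda_i,\mu_i)$ with $\varepsilon_i\ge\bar\varepsilon$, $i=1,2$,*
$$\frac{|\Pi_1\setminus\Pi_2|}{|\Pi_1|}\le\frac N{\bar\varepsilon}|\varepsilon_1-\varepsilon_2|+\frac{2Nb}{\bar\varepsilon}\|\mu_1-\mu_2\|^\beta+\frac l{r_0}\Big(n+\frac{2NM_0}{\bar\varepsilon}\Big)\|\lambda_1-\lambda_2\|^\alpha.$$
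*The same bound holds for the total variation distance between the uniform distributions on $\Pi_1$ and $\Pi_2$.*

**Proof** Both sets have positive volume, since each contains a relative neighborhood of an exact solution. Put
$$t=\frac l{r_0}\|\lambda_1-\lambda_2\|^\alpha,\qquad\nu=b\|\mu_1-\mu_2\|^\beta,\qquad\Theta=|\varepsilon_1-\varepsilon_2|+2tM_0+2\nu.$$
The asserted bound is $nt+N\Theta/\bar\varepsilon$. It is trivial unless $t\le1$ and $\Theta\le\bar\varepsilon/2$, so assume these inequalities.

By (a), the homothety $T(x)=(1-t)x+tx_0$ maps both constraint sets into their intersection. By convexity and (b), it increases each scalarized objective by at most $tM_0$. The optimal values of corresponding scalarized problems therefore differ by at most $tM_0+\nu$. Using superscripts for the two problems, we obtain, for $x\in K(\lambda_1)$,
$$\max\{u^1_\xi(Tx),u^2_\xi(Tx)\}\le u^1_\xi(x)+2tM_0+2\nu.$$
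Hence $T(\Pi(\varepsilon_1-\Theta,\lambda_1,\mu_1))\subset\Pi_1\cap\Pi_2$. Theorem 3.1 gives
$$|\Pi_1\cap\Pi_2|\ge(1-t)^n(1-\Theta/\varepsilon_1)^N|\Pi_1|\ge(1-nt-N\Theta/\bar\varepsilon)|\Pi_1|.$$
The same argument applies with the indices exchanged. Finally, the total variation distance equals $1-|\Pi_1\cap\Pi_2|/\max\{|\Pi_1|,|\Pi_2|\}$. □

**Remark 4.3** For the problems of Corollary 4.1 with fixed $D$ or $\chi$, a uniform perturbation of the scalarized criteria of size $\nu$ removes at most a fraction $O(n\nu/\varepsilon)$ of the $\varepsilon$-solutions. This is the order known for one criterion, and it holds regardless of the number of criteria.

### 4.3. Annealing

For a linear objective on a convex body, the Gibbs distribution at temperature $T$ has expected optimality gap at most $nT$ [8]. Theorem 3.1 gives a vector version.

**Corollary 4.4** *Assume the conditions of Theorem 3.1 with $k=0$. Let $Z$ be a random point of $K$ with density proportional to $\exp(-G/T)$, where $T>0$. Then*
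$$\mathbb E\,G(Z)\le700(1+\kappa)nT.$$

**Proof** Put $N=700(1+\kappa)n$ and
$$I(T)=\int_K\exp(-G(x)/T)\,dx=\int_0^\infty V(Ts)\exp(-s)\,ds.$$
By Theorem 3.1, $I(T)/T^N$ is nonincreasing. Hence $\mathbb E\,G(Z)=T^2I'(T)/I(T)\le NT$. □
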